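# Spread Complexity at the Edge of Integrability: Logarithmic Relaxation and an Infinite-Order Onset of the Peak in the Gaussian β-Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** The peak of spread complexity is used as an order parameter for the crossover from integrability to chaos. We determine how it vanishes at the integrable end of the Gaussian β-ensemble. We study the ensemble-averaged complexity of the infinite-temperature thermofield double, with the dimension $D$ sent to infinity first. For small Dyson index β, the height of the peak above the plateau, in units of $D$, lies between $e^{-C\beta^{-1/3}}$ and $e^{-c\beta^{-1/3}}$. The peak occurs after between $e^{c\beta^{-1/3}}$ and $e^{C\beta^{-1/3}}$ Heisenberg times. For unfolded spectra the same holds after a fixed average over time. The cause is a very slow relaxation at the Poisson point. For independent semicircular levels, raw or unfolded, the area left between the complexity and its plateau after $T$ Heisenberg times is of order $1/\log^2T$. Consequently no expansion in the $k$th-neighbour spacing distributions with bounded weights is exact for Poisson spectra.

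## I. Introduction and summary

Spread complexity is the mean position of an evolving state on its Krylov chain [1]. For a chaotic spectrum it overshoots its late-time plateau, while for uncorrelated levels no overshoot is seen [1,2]. The overshoot shrinks as level repulsion is weakened, for example by lowering the Dyson index [3], and its height has been proposed as an order parameter for chaos [4]. This raises the question of its critical behaviour: how does the peak vanish as the spectrum becomes Poissonian?

Basu, Das and Madlala [5] made the question accessible by writing the complexity as a sum over pairs of levels, weighted by a banded Krylov kernel. Replacing this kernel by that of a uniform lattice, they obtained for unfolded spectra

$$
\frac12-\frac{\langle\mathcal C(\tau)\rangle}{D}\simeq\sum_{k\ge1}\frac{\Phi_k(\tau)}{4k^2-1},\tag{1}
$$

where $\Phi_k$ is the cosine transform of the $k$th-neighbour spacing distribution. They observed that the replacement is not asymptotically exact and is least accurate for Poisson levels. A Christoffel–Darboux form of the finite kernel appears in [6]. Exact results are available for three levels [7], and for the plateau of circular ensembles with random initial states [8]. None of these works controls the large-$D$ curve near the Poisson point.

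Equation (1) does make a prediction there. A formal expansion at small β and large τ gives $4/(15\tau^2)-\pi\beta/(6\tau)$, and hence a peak of height $\sim\beta^2$ at $\tau\sim1/\beta$. We prove that the true behaviour is not a power law.

For $\beta>0$ let the levels have joint density proportional to

$$
\prod_{i<j}|E_i-E_j|^\beta\,e^{-\beta D\sum_iE_i^2},
$$

so that the limiting density of states is $\rho(E)=\frac2\pi\sqrt{1-E^2}$. For $\beta=0$ let them be independent with density ρ. We call these spectra *raw*. The *unfolded* spectra are their images under $E\mapsto2\int_0^E\rho$, extended by the identity outside $[-1,1]$. For them ρ denotes the constant density $\frac12$ on $[-1,1]$.

The initial state is always the infinite-temperature thermofield double, whose plateau is $(D-1)/2$. Define the deficit and the peak height by

$$
\Delta_\beta(\tau)=\frac12-\lim_{D\to\infty}\frac{\langle\mathcal C(D\rho(0)\tau)\rangle}{D},\qquad 
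\Pi_\beta=\sup_{\tau\ge0}\,[-\Delta_\beta(\tau)].
$$

The limit exists by Proposition 3. Throughout, $0\le\beta\le\frac12$, and $c,C$ are positive constants, independent of β, which may change from line to line.

**Theorem 1 (onset of the peak).** *There is $\beta_0>0$ such that, for raw spectra and $0<\beta\le\beta_0$,*

$$
e^{-C\beta^{-1/3}}\le\Pi_\beta\le e^{-c\beta^{-1/3}}.
$$

*Moreover $\Delta_\beta(\tau)>0$ for all $0\le\tau\le e^{c\beta^{-1/3}}$. The supremum $\Pi_\beta$ is attained, and only at times $\tau\le e^{C\beta^{-1/3}}$. For unfolded spectra the same statements hold with $\Delta_\beta(\tau)$ replaced by its average*

$$
\frac43\int_1^\infty W(r)\Delta_\beta(r\tau)\,dr,\qquad W(r)=\frac{4}{\pi r^5\sqrt{r^2-1}}.\tag{2}
$$

**Theorem 2 (Poisson relaxation).** *For raw or unfolded independent levels, $\Delta_0\ge0$ and*

$$
\frac{c}{\log^2T}\le\int_T^\infty\Delta_0(\tau)\,d\tau\le\frac{C}{\log^2T}\qquad(T\ge2).
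$$

*For raw levels, in addition, $\Delta_0(\tau)\ge c/(\tau\log^3\tau)$ for all $\tau\ge2$.*

Thus the order parameter is positive for all small $\beta>0$, but vanishes faster than every power of β.

The mechanism is as follows. Near a given energy, a Krylov subspace consists of band-limited functions with $1-\epsilon$ degrees of freedom per level. Here ε decreases to zero along the chain. Over a length $L$ the levels outnumber these degrees of freedom by $\epsilon L$ on average, but a Poisson count fluctuates by $\sqrt L$. Stretches of length $\epsilon^{-2}$ are therefore often undersampled. In such a stretch a function can vanish at every level and still reach a size $e^{c/\epsilon}$.

Two levels at a tiny distance $s$ are then told apart already at $\epsilon\sim1/\log(1/s)$. This gives the kernel a cusp of size $1/\log^2(1/s)$, whose Fourier transform is $1/(\tau\log^3\tau)$. Level repulsion adds a term of order $-\beta/\tau$, which wins only when $\log^3\tau\sim1/\beta$. The cusp has the same form as Dyson's singularity in disordered chains [9], although that theory is not used here.

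Our large-$D$ analysis uses Rakhmanov's constrained equilibrium measures and their decomposition into arcsine laws [10] (see also [3]), and a dimension count in the spirit of Landau [11]. For regularly spaced nodes the corresponding local limit is the discrete sine kernel [12]. That Poisson points fail to sample band-limited functions stably is shown in [13]. What we need is the size of this instability near the critical density.

Section II states the large-$D$ formula. Sections III and IV give upper bounds on the singularity of the kernel, and Section V gives the matching lower bound. Sections VI and VII prove the theorems. The appendices contain the large-$D$ analysis and two counting estimates.

## II. Spread complexity and its large-$D$ kernel

Let $P_n$ be the orthogonal projection of $\mathbb C^D$ onto the vectors $(p(E_i))_i$, with $p$ a polynomial of degree less than $n$. The Krylov position operator is $\widehat{\mathcal C}=\sum_{n=1}^D(1-P_n)$, and the kernel of [5] is $\mathcal K=\widehat{\mathcal C}/D$. Thus

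$$
\mathcal K=1-\int_0^1P_{\lceil uD\rceil}\,du,\qquad 
\mathcal C(t)=\sum_{i,j}\mathcal K(i,j)\cos[(E_i-E_j)t].\tag{3}
$$

Since $H$ is tridiagonal in the Krylov basis,

$$
\|[H,\widehat{\mathcal C}]\|\le2\|H\|.\tag{4}
$$

### The local level process

Let Λ be the $\mathrm{Sine}_\beta$ process, or the Poisson process if $\beta=0$. It is simple and stationary, and we normalize it to unit intensity. Write $N(I)$ for the number of points in $I$. We use three facts, all elementary when $\beta=0$.

**(A)** The empirical measure of the levels converges to ρ, and all levels lie in $[-2,2]$ with probability tending to one [14]. For $|E|<1$ the points $D\rho(E)(E_i-E)$ converge in law to Λ [15]. For fixed β, the number of levels in an interval $I$ away from the edges has second moment $O((1+D|I|)^2)$ [16]. Unfolding preserves these properties.

**(B)** Given the points of Λ outside a bounded interval and the number of points inside, the inside points have joint density proportional to

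$$
\prod_{a<b}|x_a-x_b|^\beta\prod_a\ \lim_{R\to\infty}\prod_{\lambda\text{ outside},\,|\lambda|\le R}|1-x_a/\lambda|^\beta
$$

[17, Theorem 2.1].

**(C)** For real piecewise continuous φ of compact support,

$$
\Big\langle\exp\sum_{\lambda\in\Lambda}\varphi(\lambda)\Big\rangle\le\exp\int(e^{\varphi}-1).\tag{5}
$$

To obtain (5), restrict the circular β-ensemble to a fine grid of roots of unity. Its weights are principal minors of fixed size of a positive semidefinite matrix, raised to the power $\beta/2\le1$. By [18, Corollary 1.8], the generating polynomial of such weights is log-concave on the positive orthant. Bounding its logarithm by the tangent plane at $(1,\dots,1)$ gives the discrete form of (5). Now refine the grid, and use Fatou's lemma and the convergence of the circular ensemble to $\mathrm{Sine}_\beta$ [19].

We need four consequences of (5), all uniform in β:

- $\operatorname{Var}N(I)\le|I|$.
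- $\langle|N(I)-|I||^{20}\rangle\le C|I|^{10}$ for $|I|\ge1$.
- $\Sigma=\sum_\lambda(1+\lambda^2)^{-1}$ has bounded exponential moments of every order.
- The two-point correlation function is bounded. To see this, take $e^\varphi=1+\mathbf 1_B/|B|$ with $B$ a union of two short intervals, which gives $\langle\binom{N(B)}2\rangle\le e|B|^2$.

### The limiting kernel

For $0<\alpha<1$ let $\mathcal S_\alpha$ be the space of Schwartz functions whose Fourier transforms have compact support in $(-\pi\alpha,\pi\alpha)$. Let $Q_\alpha$ be the projection of $\ell^2(\Lambda)$ onto the closure of their restrictions to Λ. Put

$$
\Gamma=\int_0^1Q_\alpha\,dU(\alpha),\qquad 
U(\alpha)=\begin{cases}2\alpha-\alpha^2&\text{(raw)},\\ \sin(\pi\alpha/2)&\text{(unfolded)}.\end{cases}
$$

We always write $\epsilon=1-\alpha$. In both cases $c\epsilon\le U'(\alpha)\le C\epsilon$.

The *mean kernel* is the real even function $G$ such that, for all test functions $F$,

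$$
\Big\langle\sum_{x\ne y\in\Lambda}\Gamma(x,y)F(x,y)\Big\rangle=\iint G(x-y)F(x,y)\,dx\,dy .
$$

Set $\widehat G(\tau)=\int G(s)e^{i\tau s}ds$.

**Proposition 3.** *We have*

$$
|G|\le C,\qquad\int s^2G(s)^2\,ds\le C.\tag{6}
$$

*The limit defining $\Delta_\beta$ exists, and*

$$
\Delta_\beta(\tau)=\int_1^\infty W(r)\widehat G(r\tau)\,dr\quad\text{(raw)},\qquad
\Delta_\beta(\tau)=\frac\pi4\widehat G(\tau)\quad\text{(unfolded)}.\tag{7}
$$

The proof is in Appendix A.

## III. Interpolation near the end of the Krylov chain

Let $1\le h\le L\le h^2$. Call a configuration $\gamma\subset\mathbb R$ *$(h,L)$-regular* if it has the following two properties.

**(R1)** For every interval $I\subset[-r,r]$ with $|I|\ge1$,

$$
|N(I)-|I||\le h\,(|I|/L)^{1/3}(1+r/L)^{1/3}.
$$

**(R2)** For all distinct $\lambda,\mu\in\gamma$, we have $|\lambda|\ge h^{-20}$ and $|\lambda-\mu|\ge h^{-20}(1+|\lambda|)^{-2}$.

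A *deletion* of Λ is a configuration obtained by removing at most two of its points in $[-2,2]$. Put

$$
\chi_\gamma(z)=\lim_{R\to\infty}\prod_{\lambda\in\gamma,\,|\lambda|\le R}(1-z/\lambda),\qquad\omega(z)=h(1+|z|/L)^{2/3}.
$$

**Lemma 4.** *(a) With probability at least $1-C(L/h^2)^{10}$, all deletions of Λ are $(h,L)$-regular.*

*(b) There is an absolute constant $C_1$ such that, for $(h,L)$-regular γ and $z\in\mathbb C\setminus\gamma$,*

$$
\Big|\log|\chi_\gamma(z)|-\pi|\operatorname{Im}z|-\log\min\{1,\operatorname{dist}(z,\gamma)\}\Big|\le C_1\omega(z).\tag{8}
$$

The proof is in Appendix B.

Fix an entire function $g$ with $g(0)=1$ and $|g(z)|\le C\exp(|\operatorname{Im}z|-c|z|^{3/4})$. The Fourier transform of a suitable Gevrey bump on $[-1,1]$ will do. Then $g_{h,L}(z)=g(z/L)^{\lceil h\rceil}$ satisfies

$$
\log|g_{h,L}(z)|\le C_2h+\frac{2h}L|\operatorname{Im}z|-(C_1+1)\omega(z)\tag{9}
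$$

with an absolute constant $C_2$. Write $\|f\|_\gamma^2=\sum_{\lambda\in\gamma}|f(\lambda)|^2$.

**Lemma 5.** *If γ is $(h,L)$-regular and $h/L\le\epsilon$, then every $f\in\mathcal S_\alpha$ satisfies*

$$
|f(z)|\le\|f\|_\gamma\exp\big(C\omega(z)+2\pi|\operatorname{Im}z|\big).
$$

*Proof.* We may assume $z\notin\gamma$. Integrate

$$
\frac{f(\zeta)\,g_{h,L}(\zeta-z)}{\chi_\gamma(\zeta)(\zeta-z)}
$$

over circles $|\zeta|=R\to\infty$ that stay at distance at least $1/R$ from γ. Since $\pi\alpha+2h/L\le\pi$, the bounds (8) and (9) show that the integrals tend to zero. Hence

$$
f(z)=\sum_{\lambda\in\gamma}f(\lambda)\,\frac{\chi_\gamma(z)\,g_{h,L}(\lambda-z)}{(z-\lambda)\chi_\gamma'(\lambda)}.
$$

By (8), $|\chi_\gamma'(\lambda)|\ge e^{-C_1\omega(\lambda)}$. Also $\omega(\lambda-z)\ge\omega(\lambda)-\omega(z)$. So the coefficient of $f(\lambda)$ has modulus at most $\exp(C\omega(z)+2\pi|\operatorname{Im}z|-\omega(\lambda))$. By (R1), $\sum_\lambda e^{-2\omega(\lambda)}\le CL\le e^{Ch}$, and the Cauchy–Schwarz inequality finishes the proof. ∎

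The closure of $\mathcal S_\alpha$ in $\ell^2(\gamma)$ is therefore a Hilbert space of entire functions. Let $k=k_{\alpha,\gamma}$ be its reproducing kernel, continued analytically in both variables from $\mathbb R^2$, where it is real and symmetric.

Let $Y_\alpha(\gamma)$ be the least $Y\ge1$ such that $|\chi_\gamma(z)|\le e^Y$ and $k(z,\bar z)\le e^Y$ for $|z|\le10$. Let $\widetilde Y_\alpha$ be its maximum over the deletions of Λ. Lemmas 4 and 5 with $L=h/\epsilon$ and $h\ge1/\epsilon$ give

$$
\mathbb P(\widetilde Y_\alpha>y)\le C(\epsilon y)^{-10}.\tag{10}
$$

## IV. Structure of the mean kernel

### Separating the repulsion

Put $w=|\chi_\gamma|^\beta$, so that $w(0)=1$. There are measures $\nu_1,\nu_2$ on configurations such that, for $F\ge0$,

$$
\begin{aligned}
\Big\langle\sum_{y}F(y,\Lambda\setminus\{y\})\Big\rangle&=\int\nu_1(d\gamma)\int F(y,\gamma)\,w(y)\,dy,\\
\Big\langle\sum_{x\ne y}F(x,y,\Lambda\setminus\{x,y\})\Big\rangle&=\int\nu_2(d\gamma)\iint F(x,y,\gamma)\,|x-y|^\beta w(x)w(y)\,dx\,dy.
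\end{aligned}\tag{11}
$$

Indeed, for $x,y$ restricted to $[-R,R]$ this is (B), with the normalizing integral absorbed into $\nu_m$. Restricting the formula to a smaller interval shows that $\nu_m$ does not depend on $R$.

We can transfer estimates from Λ to $\nu_m$. Let $\bar w=\max_{[-1,1]}w\ge1$. Summing over the factors of $\chi_\gamma$ gives

$$
\log w(y)\le\tfrac12\int_{y-1}^{y+1}\log w+C\Sigma\qquad(|y|\le1).
$$

By Jensen's inequality, $\bar w^m$ is then at most $Ce^{C\Sigma}$ times the integral over $[-2,2]^m$ of the weight in (11). Suppose $0\le\Theta(\gamma)\le\widetilde\Theta(\Lambda)$ for all deletions γ of Λ. The Cauchy–Schwarz inequality and the exponential moments of Σ give

$$
\int\nu_m(d\gamma)\,\bar w^m\,\big(1+N_\gamma([-1,1])\big)\,\Theta(\gamma)\le C\langle\widetilde\Theta^2\rangle^{1/2},\qquad m=1,2.\tag{12}
$$

Adding two points $x,y$ to γ changes the inner product by a term of rank two. If $\mathsf k$ is the $2\times2$ matrix of $k$ on $\{x,y\}$, the new reproducing kernel on $\{x,y\}$ is $\mathsf k(1+\mathsf k)^{-1}$. So the entry $Q_\alpha(x,y)$ for the configuration $\gamma\cup\{x,y\}$ is

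$$
q(x,y)=\frac{k(x,y)}{(1+k(x,x))(1+k(y,y))-k(x,y)^2}.\tag{13}
$$

Expanding the denominator gives

$$
q(x,y)=\sum_{m\ge0}\frac{k(x,y)^{2m+1}}{(1+k(x,x))^{m+1}(1+k(y,y))^{m+1}},
$$

so $q$ is a positive semidefinite kernel by the Schur product theorem. By (11),

$$
G(s)=|s|^\beta G_+(s),\qquad G_+(x-y)=\int dU(\alpha)\int\nu_2(d\gamma)\,q(x,y)\,w(x)w(y).\tag{14}
$$

Thus $G_+$ is positive definite. It is integrable by (6). It is continuous near zero by (12) and dominated convergence, since $|q|\le1$. It therefore has a continuous version, and

$$
\widehat G_+\ge0,\qquad|G_+|\le G_+(0)=\frac1{2\pi}\int\widehat G_+\le C.\tag{15}
$$

Any overshoot must therefore come from the factor $|s|^\beta$ in (14).

### Regularity

**Proposition 6.** *(a) For $0<|s|\le\frac12$, we have $|G_+(s)-G_+(0)|\le C/\log^2(1/|s|)$.*

*(b) The total variation of $G$ on any interval of length one is at most $C$.*

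*Proof.* (a) Let $h=\log(1/|s|)$. Suppose first that $Y_\alpha(\gamma)\le h/10$. The denominator in (13) is at least one on the real axis, so Cauchy's estimates give

$$
|q(0,s)w(s)-q(0,0)|\le C|s|e^{3Y_\alpha}\le Ce^{-h/2}.
$$

For the remaining γ we bound this difference by $2\bar w^2$. By (10) and (12), they contribute at most $C\min\{1,(\epsilon h)^{-5}\}$ to the $\nu_2$-integral. The claim follows from

$$
\int_0^1\epsilon\min\{1,(\epsilon h)^{-5}\}\,d\epsilon\le Ch^{-2}.
$$

(b) For $x\in\gamma$, the entry $Q_\alpha(x,y)$ for the configuration $\gamma\cup\{y\}$ is

$$
q_x(y)=\frac{k(x,y)}{1+k(y,y)}\in[-1,1].
$$

For $|a|\le1$ consider the entire function $k(x,z)-a(1+k(z,z))$. Since $k(x,x)\le1$, its modulus is at most $3e^{Y_\alpha}$ for $|z|\le10$. At $z=0$ its modulus is at least $|q_x(0)-a|$. By Jensen's formula, $q_x$ takes the value $a$ at most $\log(3e^{Y_\alpha}/|q_x(0)-a|)$ times in $[-1,1]$. Integrating over $a$ shows that the variation of $q_x$ on $[-1,1]$ is at most $CY_\alpha$.

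The function $w$ is log-concave between consecutive points of γ. Its variation on $[-1,1]$ is therefore at most $2\bar w(1+N_\gamma([-1,1]))$.

Let ξ be a smooth probability density supported in $[-1,1]$. Let φ be smooth and supported in an interval of length two, with $|\varphi|\le1$. By (11),

$$
\int G\varphi'=\int dU\int\nu_1(d\gamma)\sum_{x\in\gamma}\int q_x(y)\,w(y)\,\xi(y)\,\varphi'(y-x)\,dy .
$$

Only points $x$ in a fixed interval $I$ of length four contribute. Integrate by parts in $y$, and then use (12) and (10):

$$
\Big|\int G\varphi'\Big|\le C\int dU\,\big\langle N(I)^2\widetilde Y_\alpha^2\big\rangle^{1/2}\le C\int\frac{dU}{\epsilon}\le C.\qquad∎
$$

## V. Spectral origin of the slow tail

The main estimate says that $\widehat G_+$ carries substantial weight in every octave of time.

**Proposition 7.** *There is $\tau_0$ such that, whenever $\tau\ge\tau_0$ and $\beta\log^3\tau\le1$,*

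$$
\int_\tau^{2\tau}\widehat G_+\ge\frac c{\log^3\tau}.
$$

We find a set of configurations, of measure at least $c/\log\tau$, for which $q$ is a Lorentzian of width about $1/\tau$. They are obtained by slowly stretching a typical configuration. In this section τ is large, and $o(1)$ refers to $\tau\to\infty$, uniformly in the other parameters.

For $j=0,1$ define

$$
\kappa_j(x)=\sup\Big\{|f(x)|^2:\ f\in\mathcal S_\alpha,\ \sum_{\lambda\in\gamma}\lambda^{2j}|f(\lambda)|^2\le1\Big\},\qquad\kappa(\gamma)=\kappa_1(0).
$$

Thus $\kappa_0(x)=k(x,x)$. The width of the Lorentzian will be of order $\kappa^{-1/2}$.

### Stretching a typical configuration

Put $\ell=\log\tau$, $h=\eta\ell$ and $L=h^2/M$, and fix $\epsilon\in[h/L,\,2h/L]$. The absolute constants $M$ and η are chosen as follows.

Let $\mathcal T$ be the event that Λ has at least two points in $[-1,1]$ and that all its deletions are $(h,L)$-regular. The count $N([-1,1])$ has mean two and variance at most two, so the first condition has probability at least $\frac13$. By Lemma 4(a) we can choose $M$ so that $\mathbb P(\mathcal T)\ge\frac16$.

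For $(h,L)$-regular γ, Lemma 5 and (R2) give $\kappa(\gamma)\le e^{Ch}$. Choose η so small that

$$
\log\kappa(\gamma)\le\ell.\tag{16}
$$

Fix a smooth function $\phi$ supported in $[-2,2]$, with $\phi(v)=v$ on $[-1,1]$. For a constant $A\ge2$ set

$$
X_\theta(x)=x+\theta L\,\phi(x/L),\qquad0\le\theta\le\theta_1=2Ah/L.
$$

Consider the function

$$
f(x)=\chi_\gamma\big(x/(1+\theta_1)\big)\,g_{h,L}(Ax).
$$

It has $f(0)=1$ and vanishes at all points of $X_{\theta_1}\gamma$ in $[-L,L]$. By (8) and (9),

$$
\log|f(x)|\le C_2h-h(A|x|/L)^{2/3}
$$

on the real axis. Its exponential type is at most $\pi/(1+\theta_1)+2Ah/L<\pi\alpha$, so $f\in\mathcal S_\alpha$. Choosing $A$ large enough, we obtain

$$
\log\kappa(X_{\theta_1}\gamma)\ge3\ell.\tag{17}
$$

The map $X_\theta$ changes the length of an interval $I$ by at most

$$
C\theta_1\min\{|I|,L\}\le CAh(|I|/L)^{1/3}.
$$

It changes distances by a factor between $\frac12$ and $2$. Replacing $(h,L)$ by $(Bh,BL)$ enlarges the right side of (R1) by a factor of at least $B^{1/3}$. So for a large constant $B$, every $X_\theta\gamma$ is $(Bh,BL)$-regular, and Lemma 5 applies to it. From now on constants may depend on $M,\eta,A,B$. Put $d=(Bh)^{-20}$.

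### Moving the zeros of an extremal function

**Lemma 8.** *Let γ be $(Bh,BL)$-regular, $j\in\{0,1\}$ and $|x_0|\le d/2$. The supremum $\kappa_j(x_0)$ is approached by multiples of functions in $\mathcal S_\alpha$ of the form*

$$
f(x)=f_1(x)\prod_{i=1}^m\frac{x-\zeta_i}{x_0-\zeta_i}.\tag{18}
$$

*Here $m\le CL$, the $\zeta_i$ are real with $|\zeta_i-x_0|\ge d/4$, $f_1(x_0)=1$, and $|f_1'/f_1|\le C$ on $[-3L,3L]$.*

*Proof.* Take a nearly extremal $f$, normalized by $f(x_0)=1$. Comparison with a translate of a fixed element of $\mathcal S_{1/2}$ gives $\|f\|_\gamma^2\le CL/d^2$. By Lemma 5, $|f|\le e^{CL}$ on the disc $|z-x_0|\le10L$.

By Jensen's formula, $f$ has at most $CL$ zeros $\zeta_i$ in $|z-x_0|\le5L$. Factor them out as in (18). On the circle of radius $10L$ each factor has modulus at least one, so $|f_1|\le e^{CL}$ on the disc. The Borel–Carathéodory inequality for $\log f_1$ gives the bound on $f_1'/f_1$.

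Each linear factor has the form $1-a(x-x_0)$. Replacing $a$ by $\operatorname{Re}a$ does not increase its modulus on the real axis. If now $a=0$ or $|a|>4/d$, the factor has modulus at least one on γ, and we drop it. These operations keep $f$ in $\mathcal S_\alpha$, preserve $f(x_0)$, and do not increase $|f|$ on γ. ∎

The lemma has two consequences. First, if $|x_0|,|y|\le\tau^{-1/2}$, then (18) gives $f(y)=1+O(L\tau^{-1/2}/d)$. Exchanging the roles of the two points, we get

$$
\kappa_j(x)=(1+o(1))\,\kappa_j(0)\qquad(|x|\le\tau^{-1/2}).\tag{19}
$$

Second, for $(h,L)$-regular γ,

$$
|\log\kappa(X_{\theta'}\gamma)-\log\kappa(X_\theta\gamma)|\le C\qquad\text{if }|\theta-\theta'|\le1/L.\tag{20}
$$

To prove (20), let $S=X_{\theta'}\circ X_\theta^{-1}$. This map fixes $0$ and is the identity outside $[-2L,2L]$. It satisfies $|Sx-x|\le C$ and $|S'-1|\le C/L$. Take $f$ as in (18) for the configuration $X_\theta\gamma$, with $j=1$ and $x_0=0$, and move its zeros along with the levels:

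$$
\tilde f(x)=f_1(x)\prod_i\big(1-x/S\zeta_i\big).
$$

Then $\tilde f\in\mathcal S_\alpha$, $\tilde f(0)=1$, and

$$
\frac{\tilde f(Sx)}{f(x)}=\frac{f_1(Sx)}{f_1(x)}\prod_i\frac{S\zeta_i-Sx}{\zeta_i-x}\cdot\frac{\zeta_i}{S\zeta_i}.
$$

The first ratio is bounded, and each of the $O(L)$ other ratios is $1+O(1/L)$. So $|\tilde f(Sx)|\le C|f(x)|$ on $\mathbb R$, which gives $\kappa(X_{\theta'}\gamma)\ge c\,\kappa(X_\theta\gamma)$. Exchanging θ and θ′ proves (20).

Call a configuration *good* if it is $(Bh,BL)$-regular and $|\log\kappa-2\ell|\le C_3$. By (16) and (17), $\log\kappa(X_\theta\gamma)$ passes from below $2\ell$ to above it. By (20), if the constant $C_3$ is large enough, $X_\theta\gamma$ is good for all θ in some interval of length $1/L$. This is a fraction $1/(2Ah)$ of $[0,\theta_1]$.

### The measure of the good configurations

Apply (B) on $[-5L,5L]$ and change variables. For every event $\mathcal A\subset\mathcal T$ this gives $\mathbb P(X_\theta\mathcal A)=\langle\mathbf 1_{\mathcal A}\,\mathcal J\rangle$, where

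$$
\mathcal J=\prod_\lambda X_\theta'(\lambda)\ \prod_{\lambda<\mu}\Big|\frac{X_\theta\lambda-X_\theta\mu}{\lambda-\mu}\Big|^\beta\ \prod_\lambda\Big|\frac{\chi_{\rm out}(X_\theta\lambda)}{\chi_{\rm out}(\lambda)}\Big|^\beta.
$$

The products run over the $O(L)$ points inside the interval, and $\chi_{\rm out}$ is the product χ formed from the points outside.

On $\mathcal T$, (R1) and $\int\phi'=0$ give $\sum_\lambda\phi'(\lambda/L)=O(h)$. So the logarithm of the first product is $O(\theta_1h+\theta_1^2L)=O(1)$.

The logarithm of the second product is $O(\beta\theta_1L^2)$. The same bound holds for the third. Indeed, each point moves by $O(\theta_1L)$, and (8) with the Borel–Carathéodory argument above gives $|\chi_{\rm out}'/\chi_{\rm out}|\le C$ on $[-3L,3L]$.

Since $\beta\theta_1L^2\le C\beta\ell^3\le C$, we conclude that $\mathcal J\ge c$ on $\mathcal T$.

Let $\mathcal G$ be the event that removing some two points of Λ in $[-2,2]$ leaves a good configuration. For every θ,

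$$
\mathbb P(\mathcal G)\ge c\,\mathbb P(\Lambda\in\mathcal T,\ X_\theta\Lambda\in\mathcal G).
$$

Averaging over $\theta\in[0,\theta_1]$ gives $\mathbb P(\mathcal G)\ge c/\ell$. For good γ, (8) gives $w\le e^{C\beta h}\le C$ on $[-2,2]$. Hence (11) yields

$$
\nu_2(\text{good})\ge c\,\mathbb P(\mathcal G)\ge c/\ell.\tag{21}
$$

### The Lorentzian

Let γ be good and $|x|,|y|\le\tau^{-1/2}$. In any reproducing kernel space,

$$
k(y,y)-\frac{k(x,y)^2}{k(x,x)}=\sup\{|f(y)|^2:\ f(x)=0,\ \|f\|_\gamma\le1\}.
$$

The supremum may be taken over $\mathcal S_\alpha$. Divide $f$ by its zero at $x$, and note that $(\lambda-x)^2=(1+o(1))\lambda^2$ on γ. By (19), the right side equals $(1+o(1))\kappa\,(x-y)^2$.

We also have $k(0,0)\ge d^2\kappa$. Hence $k(0,0)\to\infty$ and $\kappa(x-y)^2=o(k(0,0))$. It follows that $k(x,y)=(1+o(1))k(0,0)$, the sign being fixed by continuity. Finally $w(x)=e^{O(\beta h)}=1+o(1)$ by (8). Substituting in (13),

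$$
q(x,y)\,w(x)w(y)=\frac{1+o(1)}{2+\kappa(x-y)^2},\qquad e^{-C_3}\le\kappa/\tau^2\le e^{C_3}.\tag{22}
$$

*Proof of Proposition 7.* Fix a Schwartz function $\psi\ne0$ with $\widehat\psi$ supported in $[1,2]$ and $|\widehat\psi|\le1$. Put $\psi_\tau(x)=\tau\psi(\tau x)$. By (15),

$$
\frac1{2\pi}\int_\tau^{2\tau}\widehat G_+\ge\iint G_+(x-y)\,\psi_\tau(x)\overline{\psi_\tau(y)}\,dx\,dy.
$$

Since $G_+$ is bounded, restricting to $|x|,|y|\le\tau^{-1/2}$ changes the right side by $O(1/\tau)$.

Now insert (14). Every pair $(\alpha,\gamma)$ contributes a nonnegative amount. A good γ contributes at least $c$, by (22) and because a Lorentzian has a strictly positive Fourier transform. The range $h/L\le\epsilon\le2h/L$ has $dU$-measure at least $c/\ell^2$. With (21), the total is at least $c/\ell^3-C/\tau$. ∎

## VI. Logarithmic relaxation for Poisson statistics

We first derive a formula valid for all $\beta\le\frac12$. Let

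$$
\mathcal M(T)=\int_0^\infty\Delta_\beta(\tau)e^{-\tau/T}d\tau.
$$

By (7) and (14),

$$
\mathcal M(T)=T^{-\beta}\int G_+(v/T)\,|v|^\beta\,\Psi(v)\,dv .
$$

Here $\Psi(v)=\int_1^\infty W(r)(1+r^2v^2)^{-1}dr$ for raw spectra, and $\Psi(v)=\frac\pi4(1+v^2)^{-1}$ for unfolded ones. Split the integral at $|v|=\sqrt T$ and use Proposition 6(a). For $T\ge2$ this gives

$$
\mathcal M(T)=T^{-\beta}\big[a_\beta+O(\log^{-2}T)\big],\qquad a_\beta=G_+(0)\int|v|^\beta\Psi(v)\,dv.\tag{23}
$$

By (15) and Proposition 7 at $\tau_0$, we have $c\le a_\beta\le C$ for all small β.

*Proof of Theorem 2.* For $\beta=0$ we have $G=G_+$, so $\Delta_0\ge0$. Equation (23) gives

$$
(1-e^{-1})\int_T^\infty\Delta_0\le\mathcal M(\infty)-\mathcal M(T)\le C/\log^2T.
$$

In the unfolded case the lower bound follows by summing Proposition 7 over octaves, since

$$
\sum_{m\ge0}\log^{-3}(2^mT)\ge c/\log^2T.
$$

In the raw case $W\ge c$ on $(1,2]$. So (7) and Proposition 7 give $\Delta_0(\tau)\ge c/(\tau\log^3\tau)$ for $\tau\ge\tau_0$. Since $W$ is positive on all of $(1,\infty)$, the octave $[\tau_0,2\tau_0]$ also gives $\Delta_0\ge c$ on $[2,\tau_0]$. Integrating the pointwise bound completes the proof. ∎

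**Corollary 9.** *There is no bounded sequence $(a_k)$ such that the unfolded Poisson deficit equals $\sum_ka_k\Phi_k(\tau)$ for all large τ.*

*Proof.* For Poisson levels $\Phi_k(\tau)=\operatorname{Re}(1-i\tau)^{-k}$. Hence $|\Phi_1|\le\tau^{-2}$ and $|\Phi_k|\le\tau^{-k}$. Any such sum is therefore $O(\tau^{-2})$, which contradicts Theorem 2. ∎

## VII. Onset of the complexity peak

We now prove Theorem 1. For raw spectra, (7) reads

$$
\Delta_\beta(\tau)=\int G(s)J(\tau s)\,ds,\qquad J(v)=\int_1^\infty W(r)\cos(rv)\,dr.
$$

The unfolded average (2) has the same form, multiplied by $\pi/3$. The argument below therefore covers both cases.

Let $J_1(v)=\int_0^vJ$. The weight $W$ is decreasing and has an inverse square-root singularity at $r=1$. Hence $J$ and $J_1$ are both $O((1+|v|)^{-1/2})$. With (6) this gives

$$
|\Delta_\beta(\tau)|\le C\tau^{-1/2}.\tag{24}
$$

### No overshoot before time $e^{c\beta^{-1/3}}$

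Write

$$
\Delta_\beta(\tau)=\int_1^\infty W(r)\widehat G_+(r\tau)\,dr+2\mathcal E(\tau),\qquad
\mathcal E(\tau)=\int_0^\infty(G-G_+)(s)\,J(\tau s)\,ds.\tag{25}
$$

**Lemma 10.** *If τ is large and $\beta\log\tau\le1$, then $|\mathcal E(\tau)|\le C\beta/\tau$.*

*Proof.* Let $\ell=\log\tau$. On $[0,1]$ write

$$
G-G_+=(s^\beta-1)G_+(0)+F,\qquad F=(s^\beta-1)\big(G_+(s)-G_+(0)\big).
$$

On $[1,\infty)$ write $G-G_+=(1-s^{-\beta})G$. There are five contributions.

1. Integration by parts shows that the term containing $G_+(0)$ contributes
$$-G_+(0)\frac\beta\tau\int_0^1s^{\beta-1}J_1(\tau s)\,ds.$$
This is $O(\beta/\tau)$, because $\int_0^\infty|J_1(v)|\,dv/v<\infty$.

2. On $[0,\ell^2/\tau]$, Proposition 6(a) gives $|F|\le C\beta/\ell$. The integral of $|J(\tau s)|$ over this interval is at most $C\ell/\tau$.

3. On $[\ell^2/\tau,1]$ we have $F=(1-s^{-\beta})G-(s^\beta-1)G_+(0)$. By Proposition 6(b), its supremum and variation are at most $C\beta\ell$. Here $|J_1(\tau s)|\le C/\ell$, so integration by parts gives $O(\beta/\tau)$.

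4. On $[m,m+1]$ with $m\ge1$, the function $(1-s^{-\beta})G$ has supremum and variation at most $C\beta\log(m+1)$. Integration by parts bounds the contribution of $[1,\tau^{2/3}]$ by
$$\frac{C\beta\ell}\tau\sum_{m\le\tau^{2/3}}(\tau m)^{-1/2}\le C\beta\ell\,\tau^{-7/6}.$$

5. The remaining range contributes at most
$$C\beta\tau^{-1/2}\int_{\tau^{2/3}}^\infty|G(s)|\,s^{-1/2}\log s\,ds.$$
By (6) and the Cauchy–Schwarz inequality, this is at most $C\beta\ell\,\tau^{-7/6}$. ∎

Enlarge $\tau_0$ if necessary. Proposition 7 and Lemma 10 give

$$
\Delta_\beta(\tau)\ge\frac1\tau\Big(\frac c{\log^3\tau}-C\beta\Big)\qquad(\tau\ge\tau_0,\ \beta\log^3\tau\le1).
$$

The right side is positive for $\tau_0\le\tau\le e^{c\beta^{-1/3}}$.

It remains to treat bounded times. We have $\Delta_\beta(0)=\frac12$, and by (4) $\Delta_\beta$ is Lipschitz uniformly in β. So $\Delta_\beta>0$ on a fixed interval $[0,\tau_1]$. On $[\tau_1,\tau_0]$ the first term of (25) is at least $c$, by Proposition 7 at $\tau_0$. The second term is at most $C\|G-G_+\|_{L^1}\le C\beta$ in modulus, by (6) and (15).

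Thus, for small β, we have $\Delta_\beta>0$ on all of $[0,e^{c\beta^{-1/3}}]$. At later times (24) applies, and it gives $\Pi_\beta\le e^{-c\beta^{-1/3}}$ with a smaller $c$.

### The overshoot occurs

Take $\log T=b\beta^{-1/3}$, with $b$ a large constant. For small β, (23) gives

$$
\mathcal M(T)-\mathcal M(T^2)\ge c\beta\log T-\frac C{\log^2T}=\Big(cb-\frac C{b^2}\Big)\beta^{2/3}\ge\beta^{2/3}.
$$

On the other hand,

$$
\mathcal M(T)-\mathcal M(T^2)=\int_0^\infty[-\Delta_\beta(\tau)]\big(e^{-\tau/T^2}-e^{-\tau/T}\big)\,d\tau\le(T^2-T)\,\Pi_\beta.
$$

Hence

$$
\Pi_\beta\ge\beta^{2/3}e^{-2b\beta^{-1/3}}\ge e^{-C\beta^{-1/3}}.
$$

By continuity and (24), the supremum is attained, and every maximizing time satisfies $\tau\le C\,\Pi_\beta^{-2}$. This proves Theorem 1. ∎

## VIII. Closing remarks

The Krylov kernel is banded, as found in [5], and (6) is a quantitative form of this. Its entries nevertheless depend on distant levels. At time τ the relevant pairs have spacing about $1/\tau$, and Section V shows that their weight responds to density fluctuations over about $\log^2\tau$ spacings. A fixed lattice kernel cannot reproduce this dependence. This does not conflict with the accuracy of (1) near the GOE and GUE peaks, which occur at $\tau$ of order one.

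Three refinements remain open. We have not shown that $\beta^{1/3}\log\Pi_\beta$ converges. Our sharp upper bound on the Poisson tail concerns its integral, and we have not proved a matching pointwise bound. For unfolded spectra, the upper bound on the peak is proved only after the average (2). The lower bound holds without it, since an average cannot exceed a supremum.

The exponent $\frac13$ relies on the repulsion $|s|^\beta$, which acts equally on all small scales. Crossovers in which repulsion sets in below a definite spacing may behave differently.

## Appendix A: Large-$D$ analysis of the kernel

We prove Proposition 3. Rates of convergence in this appendix may depend on β.

**The trace of $Q_\alpha$.** Let $PW$ be the Paley–Wiener space of type $\pi\alpha$. Restriction to Λ, defined on $\mathcal S_\alpha$, is a closable operator from $PW$ to $\ell^2(\Lambda)$, because convergence in $PW$ implies pointwise convergence. Its closure is injective. Indeed, Λ has density one, while by Jensen's formula the zeros of a nonzero element of $PW$ have lower density at most α.

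The polar decomposition therefore gives an isometry $V$ from $PW$ onto the range of $Q_\alpha$, covariant under translations. Put $e_\lambda=V^*\delta_\lambda$. Then $\int|e_\lambda|^2=Q_\alpha(\lambda,\lambda)$. Also $\sum_\lambda|e_\lambda(x)|^2=\alpha$, since α is the squared norm of the reproducing kernel of $PW$. By stationarity,

$$
\Big\langle\sum_{\lambda\in[0,1)}Q_\alpha(\lambda,\lambda)\Big\rangle=\Big\langle\int_0^1\sum_\lambda|e_\lambda(x)|^2dx\Big\rangle=\alpha.\tag{A1}
$$

In particular $Q_\alpha$ increases to $Q_1:=1$ as $\alpha\uparrow1$.

**The local filling.** Let $b(v)=\sqrt{1-v}$ for raw spectra and $b(v)=\sqrt{1-v^2}$ for unfolded ones. Put

$$
\sigma_u(E)=\int_0^u\frac{\mathbf 1_{|E|<b(v)}\,dv}{\pi\sqrt{b(v)^2-E^2}}.
$$

This density has mass $u$. It equals ρ outside $[-b(u),b(u)]$, and is positive and analytic inside. Its logarithmic potential is constant on that interval, because this is true of each arcsine law in the integral.

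Set $\alpha(u,E)=\sigma_u(E)/\rho(E)$. Let $u_*(E)=1-E^2$ in the raw case and $u_*(E)=\sqrt{1-E^2}$ in the unfolded case. Direct integration gives

$$
u=u_*(E)\,U(\alpha)\ \text{ for }u<u_*(E),\qquad\alpha=1\ \text{ for }u\ge u_*(E).\tag{A2}
$$

**A lower bound on $P_n$.** Fix $|E|<1$ and $u\in(0,1)$. Put $n=\lceil uD\rceil$ and $x_i=D\rho(E)(E_i-E)$. By (A), the mean of $\sum_{|x_i|>R}x_i^{-2}$ is $O(1/R)+o(1)$. By Skorokhod's theorem we may therefore assume that the convergences in (A) hold almost surely, together with $\sum_i(1+x_i^2)^{-1}\to\Sigma$. Labelling points in order from the origin lets us compare matrix entries for different $D$.

We claim that every entrywise limit point $P$ of $P_n$ satisfies

$$
P\ge Q_{\alpha(u,E)}.\tag{A3}
$$

Take $0<u'<\min\{u,u_*(E)\}$, and put $b=b(u')$, $\alpha'=\alpha(u',E)$ and $F(z)=\int_E^z\sigma_{u'}$. Let $p_0$ be the monic polynomial whose zeros are the levels outside $[-b,b]$ and the points $z_j\in[-b,b]$ with $DF(z_j)=j\in\mathbb Z$.

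The zero counting measure of $p_0$, divided by $D$, converges to $\sigma_{u'}$. So $D^{-1}\log|p_0|$ converges in $L^1_{\rm loc}(\mathbb C)$ to $\int\log|z-y|\,\sigma_{u'}(y)\,dy$. This limit equals a constant $v_0$ on $[-b,b]$, and equals $v_0+\pi|\operatorname{Im}F|$ near $E$. By Hartogs' lemma, $|p_0|\le e^{Dv_0+o(D)}$ on $[-b,b]$.

On a small disc about $E$, the functions $p_0$ and $\sin(\pi DF)$ have the same zeros. So

$$
p_0=\pm e^{D\psi_D}\sin(\pi DF),
$$

with $\psi_D$ analytic and real on the real axis. The harmonic functions $\operatorname{Re}\psi_D$ converge to $v_0$ in $L^1$. Hence $\psi_D\to v_0$, with all derivatives, on a smaller disc.

Let $m=\lfloor(u-u')D/4\rfloor$ and $\delta_D=-D\psi_D'(E)/m$, which tends to zero. Define

$$
p_1(z)=\pm e^{-D\psi_D(E)}\,p_0(z)\,\big[1+\delta_D(z-E)-(z-E)^2/8\big]^m.
$$

For large $D$ its degree is less than $n$. Near $E$, the last factor cancels the linear term of $D\psi_D$ and dominates the remainder $o(D)(z-E)^2$. On the rest of $[-b,b]$ it is exponentially small. Thus $|p_1|\le1$ on $[-b,b]$, and $p_1$ vanishes at all other levels. Moreover,

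$$
p_1\big(E+x/D\rho(E)\big)\to\sin(\pi\alpha'x)
$$

locally uniformly.

The polynomials $p_1(z)/[D\rho(E)(z-z_j)]$ therefore give vectors in the range of $P_n$ that converge in $\ell^2$ to the restrictions of

$$
\frac{\sin(\pi\alpha'x)}{x-j/\alpha'}.
$$

So the positive contraction $P$ fixes these functions. By the sampling theorem, every $f\in\mathcal S_{\alpha'}$ is a series in them with rapidly decreasing coefficients. The series converges in $\ell^2(\Lambda)$, since the $j$th function has norm $O(1+|j|)$ there. Hence $P\ge Q_{\alpha'}$, and letting $u'$ increase proves (A3).

**Equality.** We use the following fact twice. If $f_D\ge0$, $\liminf f_D\ge f\ge0$ and $\int f_D\to\int f<\infty$, then $f_D\to f$ in $L^1$.

Let ξ be a continuous probability density of compact support, and set

$$
f_D(u,E)=\Big\langle\sum_i\xi\big(D(E_i-E)\big)P_n(i,i)\Big\rangle.
$$

By (A1), (A3) and Fatou's lemma, $\liminf f_D\ge\sigma_u(E)$. On the other hand $\int f_D\,dE=n/D\to\int\sigma_u$. So $f_D\to\sigma_u$ in $L^1(du\,dE)$.

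Pass to a subsequence along which this convergence holds almost everywhere, for a sequence of densities ξ with supports exhausting $\mathbb R$. This is harmless, since the final limit will not depend on the subsequence. Now apply the same fact on the probability space. For almost every $(u,E)$, it shows that the diagonal entries of $P_n$ converge in probability to those of $Q_\alpha$.

A positive operator $P-Q_\alpha$ with zero diagonal vanishes, so all entries converge. By (3) and (A2), for almost every $E$,

$$
\mathcal K(i,j)\to-u_*(E)\,\Gamma(x,y)\quad\text{in probability},\tag{A4}
$$

where $x\ne y$ are the limits of $x_i,x_j$.

**The complexity.** By (4), when $\|H\|\le2$,

$$
\sum_j\mathcal K(i,j)^2D^2(E_i-E_j)^2\le16.\tag{A5}
$$

Using (A4) at an energy with $u_*\ge\frac12$ gives $\sum_y\Gamma(x,y)^2(x-y)^2\le64$. We also have $|\Gamma(x,y)|\le1$, and the two-point function is bounded. The Cauchy–Schwarz inequality now proves (6).

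Since $0\le\mathcal K\le1$, discarding the levels outside $[-1+\delta,1-\delta]$ changes $\langle\mathcal C\rangle/D$ and its diagonal part by $O(\sqrt\delta)+o(1)$. By (A5), (A) and the Cauchy–Schwarz inequality, the remaining pairs with $D|E_i-E_j|>R$ contribute $O(R^{-1/2})+o(1)$. We remove them with a continuous cutoff.

For the other pairs, insert $D^{-1}=\int\xi(D(E_i-E))\,dE$ and apply (A4). The local sums are uniformly integrable, because a window with $N$ levels contributes $O(N^{3/2})$ and $\langle N^2\rangle$ is bounded. The full diagonal contributes $(D-1)/2D$. Letting $D\to\infty$, then $R\to\infty$, then $\delta\to0$, we obtain

$$
\Delta_\beta(\tau)=\int_{-1}^1\rho(E)\,u_*(E)\,\widehat G\big(\tau\rho(0)/\rho(E)\big)\,dE.
$$

In the unfolded case this is $\frac\pi4\widehat G(\tau)$. In the raw case the substitution $r=(1-E^2)^{-1/2}$ gives (7). ∎

## Appendix B: Regular configurations

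*Proof of Lemma 4(a).* Since $L/h^2\ge1/h$, we may assume that $h$ is large. The intensity and the two-point function are bounded, so (R2) fails with probability at most $Ch^{-20}$.

Let $I$ be a dyadic interval with $|I|\ge1$, and put $r_I=\sup_I|x|$. Fix a small $c>0$. By the twentieth moment bound, the probability that $|N(I)-|I||$ exceeds $c$ times the right side of (R1), with $r=r_I$, is at most

$$
C(L/h^2)^{10}\,(|I|/L)^{10/3}\,(1+r_I/L)^{-20/3}.
$$

The sum over all such $I$ is at most $C(L/h^2)^{10}$.

Any interval is a union of dyadic intervals, at most two of each length, and two end pieces contained in unit intervals. Summing a geometric series gives (R1) with half its right side, plus an additive $O(1)$ from the end pieces and the deleted points. This term is absorbed because $hL^{-1/3}\ge h^{1/3}$. ∎

*Proof of Lemma 4(b).* Let $\delta(t)$ be the signed number of points of γ between $0$ and $t$, minus $t$. Since $\mathrm{p.v.}\int\log|1-z/t|\,dt=\pi|\operatorname{Im}z|$,

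$$
\log|\chi_\gamma(z)|-\pi|\operatorname{Im}z|=\mathrm{p.v.}\int\big(\log|z-t|-\log|t|\big)\,d\delta(t).
$$

Split each logarithm into its negative and positive parts.

For the negative parts, Lebesgue measure contributes $O(1)$. By (R1), at most $ChL^{-1/3}(1+|z|/L)^{1/3}$ points lie within distance one of $z$. By (R2), each of them except the nearest contributes, in modulus, at most

$$
C\log\big(2h(1+|z|)\big)\le C(L+|z|)^{1/3}.
$$

Their total is $O(\omega(z))$, and the nearest point gives the distance term in (8). The same estimate at the origin gives $O(h)$, this time including the nearest point.

For the positive parts we integrate by parts. The boundary terms vanish because $\delta(t)=O(|t|^{2/3})$. With $x=\operatorname{Re}z$, the result is $-\int(a_z-a_0)\,\delta\,dt$, where

$$
a_z(t)=\frac{t-x}{|t-z|^2}\,\mathbf 1_{|t-z|>1}.
$$

Let $r=2(L+|z|)$. The function $a_z$ is odd about $x$, so on $|t-x|\le r$ we may replace $\delta(t)$ by $\delta(t)-\delta(x)$. By (R1),

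$$
|\delta(t)-\delta(x)|\le Ch\Big(\frac{1+|t-x|}L\Big)^{1/3}\Big(\frac rL\Big)^{1/3}
$$

on this range. Since $|a_z|\le\min\{1,|t-x|^{-1}\}$, the range contributes at most $Ch(r/L)^{2/3}$. The same holds for $a_0$ on $|t|\le r$.

The remaining kernel $a_z\mathbf 1_{|t-x|>r}-a_0\mathbf 1_{|t|>r}$ vanishes for $|t|<r/2$ and is $O(r/t^2)$ elsewhere. There $|\delta(t)|\le Ch(|t|/L)^{2/3}$, so its contribution is also at most $Ch(r/L)^{2/3}\le C\omega(z)$. ∎
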